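\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\round}{\mathrm{Round}}
\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{A Short Derivation of the Typical \\ Distribution of Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahlqvist, Salvia and Constantinides derived a `typical' density for the relative error made when a random variable with a density is rounded to the nearest binary floating-point number. It is the high-precision limit of the exact error density, provided that the extreme exponents carry negligible weight and the mantissas carry nearly equal weights. We give a short, self-contained proof. The significands which produce a given relative error form an arithmetic progression. Extreme exponents apart, the exact density is therefore a Riemann sum, and the typical density is the integral of a linear function. The proof also gives an error bound at every precision, linear in the unit roundoff and in the amounts by which the two assumptions fail.
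\end{abstract}

\section{Introduction}

Barring underflow and overflow, rounding a real number $x$ to the nearest floating-point number gives
\[
\round(x)=x(1-tu),\qquad |t|\leq 1,
\]
with $u$ the unit roundoff \cite{higham}. If $x$ is drawn from a density, then $t$ is a random variable with a density $d$ of its own. Dahlqvist, Salvia and Constantinides \cite{dsc} computed $d$ exactly for binary arithmetic. Their main mathematical result \cite[Eq.~(12)]{dsc} is that, as the precision grows, $d$ approaches the \emph{typical density}
\begin{equation}\label{eq:typ}
d_{typ}(t)=\begin{cases}
\frac34 & |t|\leq\frac12\\[2pt]
\frac12\left(\frac1t-1\right)+\frac14\left(\frac1t-1\right)^2 & \frac12<|t|\leq 1.
\end{cases}
\end{equation}
They make three assumptions: the input density is nearly constant on each rounding interval, the extreme exponents carry negligible weight, and the mantissas carry nearly equal weights. These are stated as approximate equalities. We attach an explicit error to the last two, and Theorem~\ref{thm:main} bounds $|d-d_{typ}|$ in terms of these errors and $u$. The first assumption is only needed to read the weights as probabilities.

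The derivation in \cite{dsc} starts from the floating-point numbers. In four separate cases, it computes the range of errors attained on a rounding interval, and from this range a coefficient $C(e,k)$. It then inverts the ranges, for each sign of $t$, to find the mantissas which contribute. Finally it evaluates one sum for the centre of \eqref{eq:typ} and another for the wings.

We start from the error instead, and ask: \textit{which real significands $m\in[1,2)$ produce the error $t$?} They are the multiples of a single number which lie between $1$ and
\[
b=\min(2,1/|t|),
\]
where $b=2$ if $t=0$. This turns $d(t)$ into a Riemann sum, and both branches of \eqref{eq:typ} into one integral:
\begin{equation}\label{eq:integral}
d_{typ}(t)=\frac{b^2-1}{4}=\int_1^b\frac m2\,dm.
\end{equation}
The error ranges, their inversion and the two summations all disappear. What remains of the case analysis is a crude bound for the extreme exponents and a correction to one term of the sum.

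\emph{Related works: }
The exact and typical densities reappear in Constantinides \emph{et al.}\ \cite[Theorems 1 and 3]{cdrs}, where the hypothesis for the latter is that all mantissas are exactly equiprobable. We treat that version in \S\ref{sec:cons}. The step-by-step comparison above is with \cite{dsc} only.

The closest antecedent of our argument is due to Brent \cite[\S5]{brent}. He restricts to a single exponent, treats the error near each significand as uniformly distributed, and integrates against the logarithmic law of significands advocated by Hamming \cite{hamming}. Related models were studied by Kaneko and Liu \cite{kaneko}, Tsao \cite{tsao}, and Barlow and Bareiss \cite{barlow}. The reduction to significands is thus classical, and Brent's calculation with a uniform law would predict \eqref{eq:integral}. However, local uniformity is an approximation there, and its effect on the density is not estimated. Our contribution is to replace it by an exact identity, which takes only a few lines to prove.

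\section{Two densities of rounding errors}\label{sec:main}

We use the number system of \cite{dsc}. Fix a precision $p\geq1$, put $u=2^{-p-1}\leq\frac14$, and let $e_{max}\geq e_{min}+2$. The finite nonzero floating-point numbers are
\[
z(e,s,k)=(-1)^s\,2^e(1+2uk),
\]
with $s\in\{0,1\}$, exponent $e_{min}\leq e\leq e_{max}$ and \emph{mantissa} $0\leq k<2^p$. Rounding is to the nearest of these numbers or $0$, with ties to even or away from zero. Reals beyond the finite range round to $\pm\infty$. We write $w(z)$ for the length of the interval of reals rounding to $z$.

Every real $x\neq0$ is uniquely $\pm2^em$ with $e\in\Z$ and $m\in[1,2)$. We call $m$ its \emph{significand}, and we put
\[
\tau(x)=\frac{x-\round(x)}{ux}.
\]
Throughout, $X$ is a random variable with density $f$, and $d$ is the density of $\tau(X)$ on $[-1,1]$. Inputs rounding to $0$ or $\pm\infty$ have $|\tau|>1$, so they do not contribute to $d$.

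\subsection{The exact density as a Riemann sum}\label{subsec:exact}

Fix $t\in[-1,1]$, call $x$ a \emph{solution} if $\tau(x)=t$, and set
\[
h=\frac{2u}{1-tu}\leq\frac{8u}{3}.
\]
On the interval rounding to a finite $z\neq0$, the map $\tau$ is strictly monotone. Its inverse is $x=z/(1-tu)$, so that
\begin{equation}\label{eq:jac}
\left|\frac{dx}{dt}\right|=\frac{u|z|}{(1-tu)^2}=\frac{h|x|}{2}.
\end{equation}
Changing variables on each interval and adding up gives
\begin{equation}\label{eq:exact}
d(t)=\frac h2\sum_{x:\,\tau(x)=t}|x|f(x).
\end{equation}
This is the exact density \cite[Eq.~(7)]{dsc}. Values of $d$ at individual points always refer to this formula.

Call $x$ \emph{extreme} if $\round(x)$ has exponent $e_{min}$ or $e_{max}$, and \emph{ordinary} if it has an exponent strictly between them. An ordinary $x=\pm2^em$ rounds to $\pm2^e\widehat m$, where $\widehat m$ is $m$ rounded to the nearest multiple of $2u$. Hence it is a solution exactly when $m$ belongs to
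\[
L=\{m\in[1,2):\widehat m=m(1-tu)\}.
\]

\begin{lemma}\label{lem:grid}
$L=h\Z\cap I$, where $I$ is $[1,b)$ or $[1,b]$.
\end{lemma}

\begin{proof}
The number $m(1-tu)$ is a multiple of $2u$ exactly when $m\in h\Z$. Its distance from $m$ is $m|t|u$. So it is then the nearest multiple if $m|t|<1$, and is not if $m|t|>1$. A tie can only affect the endpoint $b$.
\end{proof}

On the event that $X$ is ordinary, its significand has the density
\[
g(m)=\sum_{x=\pm2^em\text{ ordinary}}2^ef(x).
\]
Grouping the ordinary terms of \eqref{eq:exact} by significand, we obtain
\begin{equation}\label{eq:riemann}
\boxed{\;d(t)=h\sum_{m\in h\Z\cap I}\frac m2\,g(m)+r(t)\;}
\end{equation}
where $r(t)\geq0$ is the contribution of the extreme solutions. No approximation has been made so far.

\subsection{The typical density as an integral}\label{subsec:typ}

To state the assumptions of \cite[\S II-B]{dsc}, give each solution $x$ the \emph{weight} $f(x)\,w(\round(x))$. Say that a mantissa $k$ \emph{occurs} if some ordinary solution rounds to a number with mantissa $k$, and let $A_k$ be the total weight of these solutions. Whether an ordinary number is a solution depends only on its significand. So, when $k$ occurs,
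\[
A_k=\sum_{\substack{e_{min}<e<e_{max}\\ s\in\{0,1\}}}
f\!\left(\frac{z(e,s,k)}{1-tu}\right)w(z(e,s,k)).
\]
In \cite{dsc} the weight of the extreme solutions is assumed to be $\approx0$, and $A_k\approx2^{-p}$ is assumed for the mantissas which occur.\footnote{The main text of \cite{dsc} describes these mantissas by its inequality (9), which needs a small correction when $t<0$. We use the defining condition, as the appendix of \cite{dsc} does.} We make this precise as follows. The density $f$ and the exponent range may vary with $p$.

\smallskip
\noindent\textbf{Assumption 1.} The total weight $\eps_1(t)$ of the extreme solutions tends to $0$ as $p\to\infty$.

\smallskip
\noindent\textbf{Assumption 2.} As $p\to\infty$,
\[
\eps_2(t):=\sum_{k\text{ occurs}}\left|A_k-2^{-p}\right|\longrightarrow0.
\]
This asks for $A_k\approx2^{-p}$ only on average. If each of these approximations has relative error at most $\eta$, then $\eps_2(t)\leq\eta$.

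\begin{theorem}\label{thm:main}
For every density $f$, every $p\geq1$ and every $t\in[-1,1]$,
\[
|d(t)-d_{typ}(t)|\leq4u+4\eps_1(t)+2\eps_2(t).
\]
In particular, $d(t)\to d_{typ}(t)$ as $p\to\infty$ at every $t$ where Assumptions 1 and 2 hold. The convergence is uniform if they hold uniformly.
\end{theorem}

\begin{proof}
We pass from \eqref{eq:riemann} to \eqref{eq:integral} in three steps.

\emph{Dropping $r$.} A number $z$ with exponent $e$ has a neighbour at distance $2^{e+1}u$, so $w(z)\geq2^eu\geq u|z|/2$. Since $1-tu\geq\frac34$, the factor \eqref{eq:jac} is at most $4w(z)$. Hence
\begin{equation}\label{eq:step1}
r(t)\leq4\eps_1(t).
\end{equation}

\emph{Replacing $g$ by $1$.} Solutions satisfy $\round(x)=(1-tu)x$. Two ordinary solutions therefore have the same significand exactly when their roundings have the same mantissa. This pairs the points $m\in L$ with the mantissas $k$ which occur.

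For $k\neq0$, the rounding interval of an ordinary $\pm2^em$ has length $2u\cdot2^e$, so $A_k=2ug(m)$. For $k=0$ the spacing changes inside the interval, which multiplies its length by $c=\frac34$ if $\widehat m=1$, and by $c=\frac32$ if $\widehat m=2$. Putting $c=1$ for $k\neq0$, we have
\begin{equation}\label{eq:weights}
A_k=2uc\,g(m).
\end{equation}
Thus $2u(g(m)-1)=(A_k-2^{-p})/c+2u(1/c-1)$. The last term vanishes unless $k=0$, when it is $\pm2u/3$. As $m/2<1$ and $h\leq\frac43\cdot2u$, it follows that
\begin{align}
h\sum_{m\in L}\frac m2\,|g(m)-1|
&\leq\frac43\left(\frac43\,\eps_2(t)+\frac{2u}3\right)\nonumber\\
&\leq2\eps_2(t)+u.\label{eq:step2}
\end{align}

\emph{Replacing the sum by the integral.} For any bounded interval $J$, the quantity $h\cdot\#(h\Z\cap J)$ is within $h$ of the length of $J$. Take $J=\{m\in I:m/2>y\}$ and integrate over $0<y<1$ to get
\begin{equation}\label{eq:step3}
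\left|h\sum_{m\in h\Z\cap I}\frac m2-\int_1^b\frac m2\,dm\right|\leq h\leq3u.
\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves the theorem.
\end{proof}

\textbf{Remark:}
Assumption 0 of \cite{dsc} says that the weight of a solution $x$ is close to $\Pro{\round(X)=\round(x)}$. Suppose that it holds with relative error at most $\eta$. Let $q$ be the probability that $X$ is extreme, and $q_k$ the probability that $X$ is ordinary and rounds to mantissa $k$. The triangle inequality gives
\[
\eps_1(t)\leq(1+\eta)q,\qquad
\eps_2(t)\leq\eta+\sum_k|q_k-2^{-p}|.
\]
So Theorem~\ref{thm:main} also covers the three assumptions when they are phrased in terms of probabilities.

\section{Consequences for a fixed input}\label{sec:cons}

The argument of \S\ref{subsec:exact} applies unchanged if all integer exponents are allowed. Every $x\neq0$ is then ordinary, so $r=0$, and $g$ is the density of the significand of $X$, which does not depend on $p$.

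\subsection{Equiprobable mantissas}

We now take the hypothesis of \cite[Theorem~3]{cdrs}. It is unaffected by changing $f$ on a null set, so the conclusion can only hold almost everywhere.

\begin{corollary}
Fix $X$, with a density, and fix the exponent range. Suppose that, for all large $p$ and every $k$, the probability that $\round(X)$ is finite and nonzero with mantissa $k$ equals $2^{-p}$. Then, for these $p$, we have $|d(t)-d_{typ}(t)|\leq3u$ for almost every $t\in[-1,1]$.
\end{corollary}

\begin{proof}
The probabilities add up to $1$, so $X$ almost never rounds to $0$ or $\pm\infty$. Any other input with $|X|<2^{e_{min}}$ rounds to mantissa $0$. This event has probability at most $2^{-p}$ for all large $p$, hence probability $0$. We may therefore allow all integer exponents without changing the law of $\tau(X)$.

For $0<k<2^p$, the significand of $X$ lies within $u$ of $1+2uk$ with probability $2u$. Letting $p\to\infty$ shows that it is uniform, so $g=1$ outside a null set $N$. As $\tau$ is piecewise smooth on $[1,2)$, the set $\tau(N)$ is null too. For $t\notin\tau(N)$ we have $g=1$ on $L$, and the claim follows from \eqref{eq:riemann} and \eqref{eq:step3}.
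\end{proof}

\subsection{Other laws of the significand}

If all integer exponents are allowed and $g$ is Riemann integrable, then \eqref{eq:riemann} gives at once
\[
\lim_{p\to\infty}d(t)=\int_1^b\frac m2\,g(m)\,dm .
\]
For the logarithmic law $g(m)=1/(m\ln2)$ the limit is $(b-1)/(2\ln2)$. This is Brent's density \cite[Eq.~(5.6)]{brent} in base $2$ and in units of $u$. Differentiating in $b$ shows that the limit is $d_{typ}$ only if $g=1$ almost everywhere.

\appendix

\section*{Recovering the finite-precision formulas}

On the way to \eqref{eq:typ}, two approximations depending on $p$ are obtained in \cite[Eqs.~(10), (11)]{dsc}. Our proof does not need them, but they can be read off from \eqref{eq:riemann}.

Suppose that $\eps_1(t)=\eps_2(t)=0$. Then $r(t)=0$, and $g(m)=1/c$ on $L$ by \eqref{eq:weights}. Since $m=\widehat m/(1-tu)$ on $L$,
\[
d(t)=\frac1{2^p(1-tu)^2}\sum_{m\in L}\frac{\widehat m}{2c}.
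\]
The summand is $\frac23$ for $k=0$, and $\frac12+uk$ otherwise. Leave aside the finitely many $t$ which give a tie. A mantissa $k\neq0$ then occurs exactly when $(2^p+k)h|t|<1$, that is, when
\[
k<2^p\left(\frac1{|t|}-1\right)-\frac{\operatorname{sgn}t}{2},
\]
with no restriction if $t=0$. Let $K$ be the number of such $k$ in $\{1,\dots,2^p-1\}$. Let $\chi$ be $1$ if the mantissa $0$ occurs, and $0$ otherwise. Then
\[
d(t)=\frac1{2^p(1-tu)^2}\left(\frac{2\chi}3+\frac K2+\frac{K(K+1)}{2^{p+2}}\right).
\]
For $|t|\leq\frac12$ we have $K=2^p-1$. Also $\chi=1$, because one of $2^ph$ and $2^{p+1}h$ lies in $[1,2)$. The bracket becomes $\frac23+\frac34(2^p-1)$, which is exactly Eq.~(10) of \cite{dsc}. For $|t|>\frac12$ we have $K=2^p(1/|t|-1)+O(1)$, and the formula agrees with Eq.~(11) of \cite{dsc} up to $O(u)$.

\end{document}
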